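# Regional controllability of fractional diffusion equations by finitely many small actuators outside the target region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many zone actuators are needed for the regional approximate controllability of Riemann–Liouville time fractional diffusion systems of order $\alpha\in(0,1]$. The operator is self-adjoint and elliptic, with smooth coefficients and Dirichlet conditions on a bounded connected Lipschitz domain. The target region is the complement of a connected open set, and the actuator supports are prescribed open subsets of that set. We prove that suitable actuator profiles exist whenever the sum of the inradii of the supports exceeds the inradius of the region, all measured relative to the domain. Eigenvalue multiplicities play no role. In particular, finitely many actuators in an arbitrarily small ball approximately control all the rest of the domain, even when no finite family controls the whole domain. The threshold is sharp for the Laplacian in a ball and in a cube of dimension at least three, where two examples give the exact minimum number of actuators.

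## 1 Introduction

Time fractional diffusion equations are the standard macroscopic models of sub-diffusion (Metzler & Klafter, 2000). They are approximately controllable when the control may vary freely in space and time on an open subset (Fujishiro & Yamamoto, 2014). A physical device offers less freedom. In the framework of El Jai & Pritchard (1988), an actuator is a fixed profile $g$ on a support $D$, driven by one scalar input. The basic design questions are how many actuators to use, how large they must be, and where to put them.

On the whole domain, the spectrum dictates the answer. The rank condition of Fattorini (1966) and Sakawa (1974) requires at least as many actuators as the largest eigenvalue multiplicity. Hence no finite number suffices on a square, a cube or a three-dimensional ball; see also Badra & Takahashi (2014). The known way around this obstruction is to perturb the domain (El Jai & El Yacoubi, 1993). On a generic domain, even a single uniform actuator suffices (Boulard, 2026).

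Regional controllability (El Jai et al., 1995) keeps the domain and prescribes the state only on a subregion $\omega$. Ge, Chen & Kou (2017) developed this notion for Riemann–Liouville systems, and saving actuators was one of their motives. However, they state the rank condition as necessary and sufficient for every $\omega$, which would leave no saving at all. The condition is sufficient but not necessary, as their Example 5.1 already suggests. This leaves two questions. Do finitely many localized actuators always suffice, and what determines their number?

We answer these questions for actuators placed outside the target. Let $r(X)$ be the largest distance from a point of $\Omega$ to $\Omega\setminus X$. Suppose that $\Omega\setminus\omega$ is open and connected and contains the open supports $D_1,\dots,D_p$. Theorem 7 shows that suitable profiles exist as soon as

$$r(D_1)+\dots+r(D_p)>r(\omega).\tag{1}$$

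No assumption is made on the spectrum, on the geodesics, or on where the supports lie in $\Omega\setminus\omega$. Theorem 10 shows that (1) is the exact threshold for certain configurations in the ball and in the cube. To our knowledge, even the finiteness of the number of such actuators was not known for a general domain.

The proof uses the resolvent at an arithmetic progression of frequencies outside the spectrum. An actuator of inradius $\delta$ can carry an independent source at each frequency of a subsequence of density below $\delta/\pi$. A region of inradius $R$ is controlled once the total density exceeds $R/\pi$.

Several ingredients are classical: interpolation by entire functions as in the moment method (Fattorini & Russell, 1971), finite propagation for functions of an elliptic operator (Cheeger, Gromov & Taylor, 1982), unique continuation for waves (Tataru, 1995), and the block construction of universal series (see Grosse-Erdmann, 1999). Packing infinitely many experiments into one input is also familiar from inverse problems (Helin, Lassas & Oksanen, 2012; Kian et al., 2021). There the measured data depend on both space and time, whereas here only finitely many scalar signals are available.

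Section 2 formulates the problem. Section 3 proves that (1) is sufficient, and Section 4 proves the lower bound. Section 5 gives two examples.

## 2 Statement of the problem

Let $\Omega\subset\mathbf R^n$ be a bounded connected open set with Lipschitz boundary, and let $Z=L^2(\Omega)$ be the real Hilbert space with inner product $(\cdot,\cdot)$. Let $A=\operatorname{div}(a\nabla\,\cdot)-q$ with Dirichlet conditions. Here $a$ is a symmetric, uniformly positive definite matrix, $q\ge0$, and both are smooth on $\overline\Omega$. We write $L=-A$ and consider

$$\begin{cases}{}_0D_t^\alpha z(t)=Az(t)+\sum_{i=1}^p g_i\,u_i(t),& 0<t\le b,\\[2pt] \lim_{t\to0^+}{}_0I_t^{1-\alpha}z(t)=z_0\in Z,\end{cases}\tag{2}$$

where ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann–Liouville derivative and integral (Kilbas et al., 2006). We allow $0<\alpha\le1$, so classical diffusion is included. Each actuator $(D_i,g_i)$ consists of a nonempty open set $D_i\subset\Omega$ and a profile $g_i\in Z$ vanishing outside $D_i$.

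Let $0<\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $L$, and let $P_j$ be the corresponding orthogonal projections. Comparison with a cube containing $\Omega$ gives $\lambda_j\ge cj^{2/n}$, and so

$$\sum_j\lambda_j^{-n}<\infty.\tag{3}$$

In terms of the Mittag-Leffler function, the mild solution satisfies $z(b,u)=b^{\alpha-1}E_{\alpha,\alpha}(-b^\alpha L)z_0+Hu$, where

$$Hu=\sum_{i=1}^p\int_0^b t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha L)g_i\,u_i(b-t)\,dt .$$

We take $u\in L^\infty(0,b;\mathbf R^p)$, so that the integral also converges for $\alpha\le1/2$.

Let $d(x,y)$ be the infimum of the lengths $\int(a^{-1}\dot\gamma\cdot\dot\gamma)^{1/2}$ of paths $\gamma$ in $\Omega$ from $x$ to $y$. The domain has finite diameter for $d$. The *inradius relative to $\Omega$* of a set $X\subsetneq\Omega$ is

$$r(X)=\sup_{x\in\Omega}d(x,\Omega\setminus X).$$

The boundary $\partial\Omega$ does not count in this definition. For the Laplacian, an interior ball of radius $\delta$ has inradius $\delta$, and so does a half-ball of radius $\delta$ centered on a flat part of $\partial\Omega$.

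We use three known facts.

**Lemma 1.**

*(i) (Finite speed; Cheeger et al., 1982; Sikora, 2004.) If $f\in Z$ vanishes outside a set $K$, then $\cos(t\sqrt L)f$ vanishes where $d(x,K)>|t|$.*

*(ii) (Hörmander, 1985, Section 17.2.) A solution of $(L-\lambda)w=0$ in a connected open set $O\subset\Omega$ that vanishes on a nonempty open subset vanishes in $O$.*

*(iii) (Tataru, 1995.) Let $y\in\bigcap_mD(L^m)$, and let $O\subset\Omega$ be open and nonempty. If $\cos(t\sqrt L)y=0$ in $O$ for $|t|<T$, then $y(x)=0$ wherever $d(x,O)<T$.*

Part (iii) is the standard global form of Tataru's theorem; see Katchalov et al. (2001) and Laurent & Léautaud (2019). It follows by continuation along paths inside $\Omega$, so it needs no boundary regularity.

For $\tau\ge0$, let $\mathcal E_\tau$ be the set of even entire functions $\psi$ that are real on $\mathbf R$ and satisfy $|\psi(k)|\le Ce^{\tau|\operatorname{Im}k|}$ for some $C$.

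**Lemma 2.** *Let $\psi\in\mathcal E_\tau$.*

*(i) If $f\in Z$ vanishes outside $K$, then $\psi(\sqrt L)f$ vanishes where $d(x,K)>\tau$.*

*(ii) For every $\kappa>0$, the function $(\psi(k)-\psi(\kappa))/(k^2-\kappa^2)$ belongs to $\mathcal E_\tau$.*

**Proof.** Fix an even $\beta\in C_0^\infty(-1,1)$ with integral one, and put $\hat\beta(k)=\int\beta(t)\cos(kt)\,dt$. By the Paley–Wiener theorem,
$$\psi(k)\hat\beta(\eta k)=\int\theta_\eta(t)\cos(kt)\,dt$$
with $\theta_\eta$ smooth and supported in $|t|\le\tau+\eta$. By Lemma 1(i), $\psi(\sqrt L)\hat\beta(\eta\sqrt L)f$ vanishes where $d(x,K)>\tau+\eta$. This function tends to $\psi(\sqrt L)f$ in $Z$ as $\eta\to0$, which gives (i).

In (ii) the numerator vanishes at both $\pm\kappa$. The quotient is therefore entire, and it inherits the bound. ∎

For a region $\omega\subset\Omega$ of positive measure, we identify $L^2(\omega)$ with the functions in $Z$ that vanish outside $\omega$. We write $p_\omega$ for the orthogonal projection onto this subspace.

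**Definition 3.** The suite $(D_i,g_i)_{1\le i\le p}$ is *$\omega$-strategic* if (2) is regionally approximately controllable on $\omega$. That is, for all $z_0\in Z$, $z_b\in L^2(\omega)$ and $\varepsilon>0$, some control gives $\|p_\omega z(b,u)-z_b\|\le\varepsilon$.

The following criterion is the usual duality argument.

**Proposition 4.** *The closure of the range of $H$ is*
$$\mathcal R=\overline{\operatorname{span}}\{P_jg_i:\ 1\le i\le p,\ j\ge1\}.$$
*Consequently the following properties are equivalent, and they do not depend on $\alpha$ or $b$:*

*(1) The suite is $\omega$-strategic.*

*(2) $p_\omega\mathcal R$ is dense in $L^2(\omega)$.*

*(3) If $z\in L^2(\omega)$ and $(z,P_jg_i)=0$ for all $i,j$, then $z=0$.*

**Proof.** A vector $z\in Z$ is orthogonal to the range of $H$ if and only if the functions
$$y_i(t)=t^{\alpha-1}\sum_jE_{\alpha,\alpha}(-\lambda_jt^\alpha)\,(z,P_jg_i)$$
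vanish on $(0,b)$. This holds when $z\perp\mathcal R$.

Conversely, suppose that they vanish on $(0,b)$. We have $\sum_j|(z,P_jg_i)|\le\|z\|\|g_i\|$, and $E_{\alpha,\alpha}(-w)$ is bounded for $|\arg w|\le\pi/4$. Hence $y_i$ is analytic on $(0,\infty)$ and vanishes there. Taking Laplace transforms gives
$$\sum_j\frac{(z,P_jg_i)}{s^\alpha+\lambda_j}=0,\qquad s>0.$$
The left side is a meromorphic function of $s^\alpha$, so all its residues vanish. Thus $z\perp\mathcal R$.

The equivalences follow, since $z_0$ only translates the target. ∎

Note that $\mathcal R$ contains $\phi(L)g_i$ for every function $\phi$ that is bounded on the spectrum.

## 3 Regional strategic actuators

We first fix the frequencies at which the resolvent is used. Call $T>0$ *admissible* if, for some $c>0$,

$$|\cos(T\sqrt{\lambda_j})|\ge c\lambda_j^{-n}\quad\text{for all }j.\tag{4}$$

Almost every $T$ is admissible. Indeed, in a fixed bounded interval, the set of $T$ with $|\cos(T\sqrt{\lambda_j})|<\lambda_j^{-n}$ has measure $O(\lambda_j^{-n})$. By (3) and the Borel–Cantelli lemma, almost every $T$ lies in only finitely many of these sets. Moreover, only countably many $T$ make one of the cosines zero.

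For admissible $T$, put

$$\kappa_\nu=\frac{(\nu-\frac12)\pi}{T},\qquad S_\nu=(L-\kappa_\nu^2)^{-1},\qquad\nu=1,2,\dots$$

The $\kappa_\nu$ are the positive zeros of $\cos(Tk)$. By (4), no $\kappa_\nu^2$ is an eigenvalue, so each $S_\nu$ is bounded and self-adjoint.

**Lemma 5.** *Let $O\subset\Omega$ be open and nonempty, and let $T>\sup_{x\in\Omega}d(x,O)$ be admissible. If $z\in Z$ and $S_\nu z=0$ in $O$ for all $\nu>M$, then $z=0$.*

**Proof.** Fix $h\in C_0^\infty(O)$ and set
$$U(t)=\sum_j\frac{\cos(t\sqrt{\lambda_j})}{\cos(T\sqrt{\lambda_j})}\,(P_jz,h).$$
Since $h\in D(L^m)$ for every $m$, the numbers $(P_jz,h)$ decay faster than every power of $\lambda_j$. By (3) and (4), the series and all its derivatives converge uniformly.

Because $\cos(T\kappa_\nu)=0$, we have
$$\int_0^T\cos(kt)\cos(\kappa_\nu t)\,dt=\frac{\kappa_\nu\sin(T\kappa_\nu)\cos(Tk)}{\kappa_\nu^2-k^2}.$$
It follows that
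$$\int_0^TU(t)\cos(\kappa_\nu t)\,dt=-\kappa_\nu\sin(T\kappa_\nu)\,(S_\nu z,h)=0,\qquad\nu>M.$$

The functions $\cos(\kappa_\nu t)$ form an orthogonal basis of $L^2(0,T)$, and $U$ is even. Thus on $(-T,T)$ the function $U$ is a linear combination of the first $M$ of them. Put $\Pi(\lambda)=\prod_{\nu\le M}(\kappa_\nu^2-\lambda)$. Applying $\prod_{\nu\le M}(\partial_t^2+\kappa_\nu^2)$ to $U$ gives

$$\sum_j\frac{\Pi(\lambda_j)\cos(t\sqrt{\lambda_j})}{\cos(T\sqrt{\lambda_j})}\,(P_jz,h)=0,\qquad|t|<T.\tag{5}$$

With $\beta$ as in the proof of Lemma 2, define
$$y_\eta=\sum_j\frac{\hat\beta(\eta\sqrt{\lambda_j})\,\Pi(\lambda_j)}{\cos(T\sqrt{\lambda_j})}\,P_jz .$$
This vector does not depend on $h$. It lies in every $D(L^m)$, by (4) and the rapid decay of $\hat\beta$. Convolving (5) with $\eta^{-1}\beta(t/\eta)$ gives $(\cos(t\sqrt L)y_\eta,h)=0$ for $|t|<T-\eta$. Since $h$ is arbitrary, $\cos(t\sqrt L)y_\eta=0$ in $O$ for these $t$.

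For all small $\eta$, Lemma 1(iii) now gives $y_\eta=0$. We have $\Pi(\lambda_j)\ne0$, and $\hat\beta(\eta\sqrt{\lambda_j})\to1$ as $\eta\to0$. Hence $P_jz=0$ for every $j$. ∎

**Lemma 6.** *Let $V_1,V_2,\dots$ be linear subspaces of $L^2(\omega)$ such that $\sum_{\nu>M}V_\nu$ is dense for every $M$. Then one can choose a single vector $v_\nu\in V_\nu$ for each $\nu$ so that the $v_\nu$ span a dense subspace.*

**Proof.** Let $(y_m)$ be a dense sequence in $L^2(\omega)$, and set $M_0=0$. Given $M_{m-1}$, the hypothesis provides $M_m>M_{m-1}$ and vectors $v_\nu\in V_\nu$, for $M_{m-1}<\nu\le M_m$, whose sum is within $1/m$ of $y_m$. These block sums form a dense set. ∎

We now prove the main result.

**Theorem 7.** *Let $O\subset\Omega$ be a nonempty connected open set such that $\omega=\Omega\setminus O$ has positive measure. Let $D_1,\dots,D_p$ be nonempty open subsets of $O$, which may overlap or coincide. If*
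$$\sum_{i=1}^pr(D_i)>r(\omega),$$
*then there are profiles $g_i\in Z\cap C^\infty(\Omega)$, vanishing outside $D_i$, such that $(D_i,g_i)_{1\le i\le p}$ is $\omega$-strategic for every $\alpha\in(0,1]$ and every $b>0$.*

**Proof.** *Step 1: sharing the frequencies among the actuators.* Choose an admissible $T$ with $r(\omega)<T<\sum_ir(D_i)$. Approximate the proportions $r(D_i)/\sum_lr(D_l)$ by rational numbers. This gives positive integers $N_i$, with sum $N$, such that
$$\tau_i:=\frac{N_iT}{N}<r(D_i).$$
By the definition of $r(D_i)$, there is a small open ball $B_i\subset D_i$ with $d(B_i,\Omega\setminus D_i)>\tau_i$. Lemma 2(i) gives

$$\psi(\sqrt L)f=0\ \text{ outside }D_i\qquad\text{for all }\psi\in\mathcal E_{\tau_i},\ f\in C_0^\infty(B_i).\tag{6}$$

The factorization of the Chebyshev polynomial of degree $N$ reads
$$\cos(Tk)=2^{N-1}\prod_{s=1}^N\left[\cos\frac{Tk}{N}-\cos\frac{(2s-1)\pi}{2N}\right].$$
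Divide the $N$ factors into groups of sizes $N_1,\dots,N_p$, and let $F_i$ be the product of the $i$-th group. Then $F_i\in\mathcal E_{\tau_i}$. All zeros of $\cos(Tk)$ are simple, so each $\kappa_\nu$ is a simple zero of exactly one $F_i$. Call its index $i(\nu)$, and put
$$\psi_\nu(k)=\frac{F_{i(\nu)}(k)}{k^2-\kappa_\nu^2}.$$
By Lemma 2(ii), $\psi_\nu\in\mathcal E_{\tau_{i(\nu)}}$. Moreover,

$$\psi_\nu(\kappa_\nu)\ne0,\qquad\psi_\nu(\kappa_\mu)=0\quad\text{if }\mu\ne\nu\text{ and }i(\mu)=i(\nu).\tag{7}$$

*Step 2: choosing one source for each frequency.* Define
$$V_\nu=\{p_\omega S_\nu f:\ f\in C_0^\infty(B_{i(\nu)})\}.$$
Suppose that $z\in L^2(\omega)$ is orthogonal to $V_\nu$ for all $\nu>M$. For these $\nu$, the function $w_\nu=S_\nu z$ vanishes on $B_{i(\nu)}$. It also solves $(L-\kappa_\nu^2)w_\nu=z=0$ in the connected set $O$, so it vanishes in $O$ by Lemma 1(ii). Since $T>r(\omega)=\sup_xd(x,O)$, Lemma 5 gives $z=0$.

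Thus Lemma 6 applies. We obtain sources $f_\nu\in C_0^\infty(B_{i(\nu)})$ such that the vectors $v_\nu=p_\omega S_\nu f_\nu$ span a dense subspace of $L^2(\omega)$.

*Step 3: assembling the profiles.* Choose $\varepsilon_\nu>0$ so that $\varepsilon_\nu\|L^m\psi_\nu(\sqrt L)f_\nu\|\le2^{-\nu}$ for $0\le m\le\nu$, and set

$$g_i=\sum_{\nu:\ i(\nu)=i}\varepsilon_\nu\,\psi_\nu(\sqrt L)f_\nu .\tag{8}$$

The series converges in every $D(L^m)$, so $g_i$ is smooth in $\Omega$. By (6), $g_i$ vanishes outside $D_i$.

*Step 4: recovering each source.* Fix $\mu$ and let $i=i(\mu)$. For every $\nu$ with $i(\nu)=i$, the functional calculus gives
$$S_\mu\psi_\nu(\sqrt L)f_\nu=\psi_\nu(\kappa_\mu)\,S_\mu f_\nu+\psi_{\nu\mu}(\sqrt L)f_\nu,
\qquad
\psi_{\nu\mu}(k)=\frac{\psi_\nu(k)-\psi_\nu(\kappa_\mu)}{k^2-\kappa_\mu^2}.$$
By Lemma 2(ii), $\psi_{\nu\mu}\in\mathcal E_{\tau_i}$. By (6), the last term vanishes outside $D_i$, and in particular on $\omega$.

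Apply the bounded operator $p_\omega S_\mu$ to (8) term by term. By (7), only one term survives:
$$p_\omega S_\mu g_i=\varepsilon_\mu\,\psi_\mu(\kappa_\mu)\,v_\mu .$$
The scalar factor is nonzero, and $S_\mu g_i\in\mathcal R$. Hence $p_\omega\mathcal R$ contains every $v_\mu$ and is dense in $L^2(\omega)$. Proposition 4 completes the proof. ∎

**Corollary 8.** *Let $D\subset\Omega$ be open and nonempty.*

*(1) If $D$ is connected and $\Omega\setminus D$ has positive measure, there is an $(\Omega\setminus D)$-strategic suite of $\lfloor r(\Omega\setminus D)/r(D)\rfloor+1$ actuators supported in $D$.*

*(2) If $\omega$ is any region with $D\not\subset\overline\omega$, there is a finite $\omega$-strategic suite supported in $D$.*

**Proof.** For (1), take $O=D_i=D$ in Theorem 7. For (2), apply (1) to a small ball in $D\setminus\overline\omega$. A suite that is strategic for a region is also strategic for its subregions. ∎

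**Remark 9.**

(1) The space $P_j\mathcal R$ has dimension at most $p$. When the multiplicities are unbounded, no finite suite is therefore $\Omega$-strategic or satisfies the rank condition, yet Corollary 8 applies. So the necessity part of the rank theorem in Section 3 of Ge et al. (2017) fails for proper subregions. Its proof treats the Fourier coefficients of an element of $L^2(\omega)$ as independent, which they are not.

(2) One actuator suffices whenever $r(D_1)>r(\omega)$. Thus a thin region with connected open complement needs only one small actuator, however long the region is.

(3) The functions $y_i$ in the proof of Proposition 4 are the outputs of the sensors $(D_i,g_i)$ for the uncontrolled system with initial datum $z$. Under the hypotheses of Theorem 7, these $p$ scalar records on $(0,b)$ therefore determine every initial datum that vanishes in $O$.

## 4 The minimum number of actuators

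No lower bound of the form (1) can hold on every domain, because one actuator suffices when the spectrum is simple. We show that (1) is sharp on the ball and on the cube.

In this section $n\ge3$, $A=\Delta$, and we are in one of two cases:

- $\Omega$ is the unit ball and $\rho(x)=|x|$;
- $\Omega=(0,1)^n$ and $\rho(x)=x_1$.

For a nondegenerate closed interval $I\subsetneq[0,1]$, define the layer $\Omega_I=\{x\in\Omega:\rho(x)\in I\}$. Its inradius is $|I|$ if $I$ contains $0$ or $1$, and $|I|/2$ otherwise.

**Theorem 10.** *In either case, let $\omega=\Omega_I$, let each $g_i\in Z$ vanish outside a layer $\Omega_{I_i}$, and put $\sigma=\sum_{i=1}^p|I_i|$.*

*(1) If $\sigma<r(\omega)$, the suite is not $\omega$-strategic.*

*(2) In the cube, the same holds when $\sigma=r(\omega)$, provided that $1\in I$ and $0\in I_i$ for every $i$.*

**Proof.** We construct a nonzero $z\in L^2(\omega)$ with $(z,P_jg_i)=0$ for all $i,j$. Note that $\sigma\le r(\omega)<1$.

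*Step 1: separation of variables.* Put $M=2p+1$. In the ball, choose real orthonormal spherical harmonics $Y_1,\dots,Y_M$ of one degree $l$. In the cube, choose orthonormal Dirichlet eigenfunctions $Y_1,\dots,Y_M$ of $(0,1)^{n-1}$ with one eigenvalue $\mu$. Both choices are possible, because these multiplicities are unbounded when $n\ge3$.

On each subspace $\{f(\rho)Y_m\}$, the operator $L$ acts as the same Sturm–Liouville operator $\ell$ in $L^2((0,1),w\,d\rho)$. The weight is $w=\rho^{n-1}$ in the ball and $w=1$ in the cube. The solution of $\ell\varphi=k^2\varphi$ that satisfies the condition at $\rho=0$ is, respectively,
$$\varphi(\rho,k)=\rho^l\,\frac{J_{l+n/2-1}(k\rho)}{(k\rho)^{l+n/2-1}},
\qquad
\varphi(\rho,k)=\frac{\sin\big(\rho\sqrt{k^2-\mu}\big)}{\sqrt{k^2-\mu}}.$$
In both cases $\varphi(\rho,\cdot)\in\mathcal E_\rho$, with a constant independent of $\rho$. The eigenvalues of $\ell$ are simple. They are the squares of the positive zeros $k_s=\pi s+O(1)$ of $\varphi(1,\cdot)$.

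Write $\tilde f(k)=\int_0^1f(\rho)\varphi(\rho,k)\,w\,d\rho$, and let $g_{im}(\rho)$ be the component of $g_i$ along $Y_m$. A function $z=\sum_mz_m(\rho)Y_m$ is orthogonal to every $P_jg_i$ if and only if

$$\sum_{m=1}^M\tilde g_{im}(k_s)\,\tilde z_m(k_s)=0\qquad\text{for all }i,s.\tag{9}$$

*Step 2: a matrix of entire functions.* We attach one or two rows to each actuator.

If $0\in I_i$, we take the row $(\tilde g_{im})_m$. Its entries lie in $\mathcal E_{|I_i|}$.

If $0\notin I_i$, let $c_i$ be the midpoint of $I_i$. Let $y_0,y_1$ solve $\ell y=k^2y$ with Cauchy data $(1,0)$ and $(0,1)$ at $c_i$. These solutions are even and entire in $k$. The equation is regular on $I_i$, so the standard Volterra estimate (Pöschel & Trubowitz, 1987, Chapter 1) bounds them there by $Ce^{|\rho-c_i||\operatorname{Im}k|}$. Therefore
$$\tilde g_{im}(k)=\varphi(c_i,k)\,G^0_{im}(k)+\partial_\rho\varphi(c_i,k)\,G^1_{im}(k),
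\qquad
G^e_{im}=\int_{I_i}g_{im}\,y_e\,w\,d\rho\in\mathcal E_{|I_i|/2}.$$
In this case we take the two rows $(G^0_{im})_m$ and $(G^1_{im})_m$.

The resulting matrix $G(k)$ has at most $2p$ rows and exactly $2p+1$ columns. The types assigned to its rows add up to $\sigma$.

Let $\varrho$ be the rank of $G$ over the field of meromorphic functions. Choose $\varrho$ rows and $\varrho+1$ columns that contain a nonzero minor of order $\varrho$. The signed maximal minors of this submatrix, completed by zeros, form a vector $X=(X_1,\dots,X_M)\not\equiv0$ with $GX=0$. If $\varrho=0$, take $X=(1,0,\dots,0)$. We have $X_m\in\mathcal E_{\sigma'}$, where $\sigma'\le\sigma$ is the sum of the types of the chosen rows, and

$$\sum_m\tilde g_{im}(k)X_m(k)=0\qquad\text{for all }i,k.\tag{10}$$

There is an index $s_*$ with $X(k_{s_*})\ne0$. To see this, let $n(t)$ count the zeros in $|k|\le t$ of a nonzero component of $X$. Jensen's formula gives
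$$\int_1^t \frac{n(t')}{t'}\,dt'\le\frac{2\sigma}{\pi}t+O(\log t).$$
Zeros at all the points $\pm k_s$ would contribute $2t/\pi+O(\log t)$ to the left side, which is impossible since $\sigma<1$.

*Step 3: proof of (1).* We use only that $\sigma'<r(\omega)$. There is then an open interval $I'\subset(0,1)$ such that every point of $\Omega$ with $\operatorname{dist}(\rho(x),I')\le\sigma'$ lies in $\omega$. Choose $f\in C_0^\infty(I')$ with $\tilde f(k_{s_*})\ne0$, and put
$$z=\sum_mX_m(\sqrt L)(fY_m).$$
By Lemma 2(i), $z\in L^2(\omega)$. Its components satisfy $\tilde z_m(k_s)=X_m(k_s)\tilde f(k_s)$. Hence $z\ne0$, and (9) follows from (10).

*Step 4: proof of (2).* Here $G$ has $p$ rows. If $\varrho<p$, then $\sigma'<\sigma=r(\omega)$ and Step 3 applies. If $\varrho=p$, we expand the minors along the first row:
$$X_m=\sum_{m'}\Psi_{mm'}\,\tilde g_{1m'},\qquad\Psi_{mm'}\in\mathcal E_{\sigma-|I_1|}.$$
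Put $f_{m'}(\rho)=g_{1m'}(1-\rho)$ and
$$z=\sum_{m,m'}\Psi_{mm'}(\sqrt L)(f_{m'}Y_m).$$
Each $f_{m'}$ is supported in $[1-|I_1|,1]$. By Lemma 2(i), $z$ is supported in $\{\rho\ge1-\sigma\}=\omega$.

In the cube $\varphi(\rho,k_s)=\sin(\pi s\rho)/(\pi s)$, so the reflection multiplies the $s$-th coefficient by $(-1)^{s+1}$. Thus $\tilde z_m(k_s)=(-1)^{s+1}X_m(k_s)$. Again $z\ne0$ and (9) holds. Proposition 4 completes the proof. ∎

## 5 Examples

In both examples $A=\Delta$, $n\ge3$, and $\alpha\in(0,1]$ and $b>0$ are arbitrary. The multiplicities are unbounded, so no finite suite controls the whole domain.

**Example 5.1.** Let $\Omega=(0,1)^n$ and $\omega=\{x\in\Omega:x_1\ge1-R\}$, with $0<R<1$. Let $D_i=\Omega\cap B(\xi_i,\delta_i)$, where the centers $\xi_i$ lie anywhere on the opposite face $\{x_1=0\}$ and $\delta_i\le1-R$.

Then $r(\omega)=R$, $r(D_i)=\delta_i$ and $D_i\subset\Omega_{[0,\delta_i]}$. By Theorems 7 and 10, these supports carry an $\omega$-strategic suite **if and only if**
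$$\delta_1+\dots+\delta_p>R.$$
For equal radii $\delta$, the minimum number of actuators is exactly
$$p_{\min}=\lfloor R/\delta\rfloor+1 .$$
For instance, with $R=0.6$ and $\delta=0.1$, seven actuators suffice. Six never do, whatever their profiles.

If the supports are instead balls of radius $\delta$ anywhere in $\Omega\setminus\omega$, then $\lfloor R/\delta\rfloor+1$ actuators still suffice, and at least $R/(2\delta)$ are needed.

**Example 5.2.** Let $\Omega$ be the unit ball. Let all actuators be supported in $D=B(0,\delta)$, with $0<\delta<1$, and let $\omega=\Omega\setminus D$ be everything else.

Here $r(D)=\delta$ and $r(\omega)=1-\delta$. A strategic suite exists if $p\delta>1-\delta$, and none exists if $p\delta<1-\delta$. When $1/\delta$ is not an integer, this gives
$$p_{\min}=\lfloor1/\delta\rfloor .$$
So the threshold (1) is sharp for interior supports too. The number of actuators is governed by their radius rather than their volume, and it is the same in every dimension $n\ge3$.

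## 6 Conclusions

For actuators located in the connected open complement of the target, regional approximate controllability can be achieved as soon as their inradii add up to more than the inradius of the target. This holds on every bounded connected Lipschitz domain, for the operators of Section 2 and for every order $\alpha\in(0,1]$. The ball and the cube show that the threshold cannot be lowered in general. On these domains, giving up control of an arbitrarily small ball reduces the number of actuators from infinite to finite.

The profiles in Theorem 7 are specially designed, and we have given no bound on the control energy. Estimating that energy is a natural next problem. We also leave open whether finitely many actuators suffice on every domain when their prescribed supports lie inside a target region that is not dense in $\Omega$.
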